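# A Counting Proof of Threshold Optimality in Remote State Estimation over a Bernoulli Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor sends Kalman estimates over a channel with i.i.d. packet drops and acknowledgments. It either pays for each transmission or obeys a rate budget in $(0,1]$. Wu, Ren, Jia, Johansson and Shi showed that a threshold policy is optimal in the first case and a randomized threshold policy in the second. We give a short proof of both theorems, with explicit thresholds, whenever transmitting in every slot keeps the average error finite. For stable processes, the first threshold must be allowed to be infinite. The proof consists of one counting identity, an induction and Fatou's lemma. The same identity shows that their parameter learning scheme for the budgeted problem attains the optimal error almost surely. We also show that their structured $Q$-learning iteration, as printed without a dual projection, almost surely fails to converge to a solution of the Bellman equation if a missed update increases the error.

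## I. Introduction

A wireless sensor that transmits less often saves energy and bandwidth, but leaves the remote estimator with older data. When packets can be lost, the natural rule is to wait for a while after each delivery and then to transmit until the next one. This paper gives an elementary proof that the rule is optimal when losses are i.i.d. and deliveries are acknowledged.

Leong et al. [2] established a threshold structure for costly communication. Mo et al. [3] studied rate-constrained scheduling over this channel; we have not been able to compare their proofs with ours. Wu et al. [1] treat both problems, and their two structural theorems are the basis of their learning algorithms. Their proof verifies six conditions for the vanishing discount method and establishes a weighted-norm contraction. It then derives monotonicity and submodularity of the $Q$-factor, and reaches the constrained problem through monotone comparative statics and a Lagrangian argument.

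The same control problem appears in work on the age of information, where two methods have been used. The first is dynamic programming. Ceran et al. [4] solve the constrained problem for a linear cost using the theory of constrained Markov decision processes. Tripathi and Modiano [5] solve the costly problem for nondecreasing costs by constructing a solution of the Bellman equation. Theirs is the shortest earlier proof known to us, and both the threshold formula and the never-transmit alternative in Theorem 1 appear there. Maatouk et al. [6] handle a rate constraint with nondecreasing costs in a related model, by combining the Bellman equation with a Lagrangian analysis. The second method uses partial conservation laws. With these, Niño-Mora [7] verifies the hypotheses of a general indexability theorem under the discounted and average criteria.

Our proof is closer in spirit to the second method. Seeking linear inequalities that hold for all policies and are tight for the candidates is the achievable region approach [8], and balance equations for state-action frequencies are standard [9]. The step we have not seen elsewhere is to write the balance for the *tails* of the holding time. There, two trivial bounds are both exact for a threshold policy. The contributions are the following.

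1) We prove the structural theorems of [1], namely its Theorems 1 and 2 with its Corollary 1, from a single lemma. Optimality is over all randomized history-dependent policies, under the finiteness condition (3), which the stability condition of [1] implies. No value function, discounting, verification theorem or existence theorem is used. The first theorem needs one amendment: for a stable process and a high price, no finite threshold is optimal.

2) Under the same condition, we use the counting identity to prove the parameter learning theorem [1, Theorem 5], including convergence of the realized averages. We also show that [1, Theorem 3] is false as printed. We make no claim about a projected version of that algorithm, or about the two-time-scale scheme of [1, Theorem 4].

Section II describes the model. Sections III and IV state the results for a known and an unknown channel. Section V gives an example and Section VI concludes. The Appendix contains the proofs, and its parts A–C form the complete proof of the structural theorems.

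*Notations*: $\mathbb N=\{0,1,\dots\}$, $x^+=\max\{x,0\}$, $0^0=1$ and $\min\emptyset=\infty$. We write $\rho(X)$ for the spectral radius of $X$ and $\operatorname{Tr}X$ for its trace.

## II. Problem Setup

### A. System Model

The process and the measurements are

$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k).$$

The initial state and the white noises are independent and Gaussian, with noise covariances $\Sigma_w\succeq0$ and $\Sigma_v\succ0$. The pair $(A,C)$ is detectable and $(A,\sqrt{\Sigma_w})$ is stabilizable. The sensor runs a steady-state Kalman filter with error covariance $\overline P$.

At time $k$ the sensor decides to transmit, $a(k)=1$, or to stay silent, $a(k)=0$. A transmission succeeds with probability $r\in(0,1]$, written $r_s$ in [1]. The holding time $\tau(k)$ counts the slots since the last delivery, and the sensor knows it from the acknowledgments. We have $\tau(0)=0$ and, given the history and $a(k)$,

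$$\tau(k+1)=\begin{cases}0,&\text{with probability } ra(k),\\ \tau(k)+1,&\text{otherwise.}\end{cases}\tag{1}$$

A policy chooses $a(k)$, possibly at random, from the current and past holding times and the past actions.

At holding time $i$ the remote error covariance is $P_i$, where $P_0=\overline P$ and $P_{i+1}=AP_iA^\top+\Sigma_w$. Put

$$c(i)=\operatorname{Tr}P_i,\qquad d_0=c(0),\qquad d_{i+1}=c(i+1)-c(i).$$

The matrix $P_1$ is the filter's prediction covariance. A measurement update cannot increase it, so $P_1\succeq P_0$. Hence

$$d_{i+1}=\operatorname{Tr}\big(A^i(P_1-P_0)(A^\top)^i\big)\ge0.\tag{2}$$

Our finiteness condition is

$$\sum_{i\ge0}d_i(1-r)^i<\infty.\tag{3}$$

This sum is the average error of a sensor that always transmits. By (2), the limit $\|A^i\|^{1/i}\to\rho(A)$ and the root test, (3) follows from the condition $\rho^2(A)(1-r)<1$ used in [1].

### B. Performance Metrics and Problem Formulation

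For a policy $f$, let

$$e_T=\frac1T\sum_{k=0}^{T-1}\mathbb E[c(\tau(k))],\qquad b_T=\frac1T\sum_{k=0}^{T-1}\mathbb E[a(k)].$$

Its average error is $J_e(f)=\limsup_T e_T$, and its transmission rate is $J_r(f)=\limsup_T b_T$.

**Problem 1 (Costly Communication).** For a price $\lambda\ge0$, minimize $J_e(f)+\lambda J_r(f)$.

**Problem 2 (Constrained Communication).** For a budget $0<b\le1$, minimize $J_e(f)$ subject to $J_r(f)\le b$.

## III. Optimal Scheduling Policy with Known Channel Condition

For real $s\ge0$, let $f_s$ be the policy that transmits at holding time $\tau$ with probability

$$f_s(\tau)=\min\{1,(\tau+1-s)^+\}.$$

If $\theta\in\mathbb N$ and $s\in[\theta,\theta+1]$, this policy is silent below $\theta$, transmits with probability $\theta+1-s$ at $\theta$, and always transmits above $\theta$. In particular, $f_\theta$ transmits exactly when $\tau\ge\theta$. The policy $f_\infty$ never transmits.

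For $\theta,i\in\mathbb N$, define

$$p_\theta(i)=(1-r)^{(i-\theta-1)^+},\qquad q_\theta(i)=r\min\{i,\theta+1\}\,p_\theta(i),\tag{4}$$

$$\gamma_\theta=\sum_{i\ge0}d_i\,p_\theta(i),\qquad \lambda_\theta=\sum_{i\ge0}d_i\,q_\theta(i).\tag{5}$$

Both sums are nonnegative, and they are finite under (3). They define a line in the plane of rate and error. The following lemma says that no policy lies below this line, and that the policies between $f_\theta$ and $f_{\theta+1}$ lie on it.

**Lemma 1 (Supporting lines).** *Assume (3) and let $\theta\in\mathbb N$.*

*(a) Every policy satisfies $\liminf_T\,(e_T+\lambda_\theta b_T)\ge\gamma_\theta$.*

*(b) Under $f_s$ with $s\in[\theta,\theta+1]$, we have $e_T+\lambda_\theta b_T\to\gamma_\theta$ and $b_T\to1/(1+rs)$.*

### A. Costly Communication

For $\theta\ge1$, the policy $f_\theta$ lies on two consecutive lines. It is therefore optimal for every price between $\lambda_{\theta-1}$ and $\lambda_\theta$.

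**Theorem 1 (Costly communication).** *Assume (3), and let*

$$\theta^\star=\min\{\theta\in\mathbb N:\lambda_\theta\ge\lambda\}.$$

*The threshold policy $f_{\theta^\star}$ solves Problem 1. If $\rho(A)\ge1$, then $\theta^\star$ is finite. If $\theta^\star=\infty$, then no $f_\theta$ with $\theta\in\mathbb N$ is optimal.*

**Remark 1.** In [1, Theorem 1] the threshold is asserted to be finite. If $\rho(A)<1$, however, then $\lambda_\theta\le r\sum_i i\,d_i<\infty$ for all $\theta$, and any larger price gives $\theta^\star=\infty$. Theorem 1 provides a finite optimal threshold whenever one exists.

**Remark 2.** Rearranging (5) gives

$$\gamma_\theta=r\sum_{j\ge0}(1-r)^jc(\theta+1+j),\qquad \lambda_\theta=r\Big[(\theta+1)\gamma_\theta-\sum_{j=0}^{\theta}c(j)\Big].$$

Thus $\lambda_\theta$ is the Whittle index of [5, Theorem 8] at age $\theta+1$. The proofs do not use this fact.

### B. Constrained Communication

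For the constrained problem one line suffices.

**Theorem 2 (Constrained communication).** *Assume (3), let $0<b\le1$, and put*

$$s^\star=\frac{1-b}{rb},\qquad \theta^\star=\lfloor s^\star\rfloor,\qquad r_{\theta^\star}=\theta^\star+1-s^\star.$$

*Problem 2 is solved by $f_{s^\star}$, which is silent for $\tau<\theta^\star$, transmits with probability $r_{\theta^\star}$ at $\tau=\theta^\star$, and transmits for $\tau>\theta^\star$. Moreover,*

$$J_r(f_{s^\star})=b,\qquad J_e(f_{s^\star})=\gamma_{\theta^\star}-\lambda_{\theta^\star}b.$$

These are the parameters of [1, Corollary 1].

**Remark 3.** Condition (3) excludes only a trivial case. If it fails, every policy has $J_e=\infty$, as shown at the end of Appendix A.

## IV. Optimal Scheduling Policy with Uncertain Channel Condition

### A. Problem 1 with Stochastic Approximation

The structured $Q$-learning algorithm of [1] truncates the holding time at a level $M$, which we take to be at least $2$. In each slot it chooses a uniformly random action with probability $\varepsilon>0$. Only the entry of the visited pair $z_k=(\tau(k),a(k))$ is changed:

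$$Q_{k+1}(z_k)=Q_k(z_k)+\alpha(\nu_k(z_k))\big[\delta_k+(D^\top\mu_k)(z_k)\big],\tag{6}$$

$$\mu_{k+1}=\mu_k-\alpha(k)DQ_k.\tag{7}$$

Here $\nu_k$ counts visits, the positive step sizes satisfy $\sum_n\alpha(n)=\infty$, and, for a fixed reference pair $\bar z$,

$$\delta_k=c(\tau(k))+\lambda a(k)+\min_uQ_k(\tau(k+1),u)-Q_k(z_k)-Q_k(\bar z).$$

The matrix $D$, written $\boldsymbol T$ in [1], encodes the monotonicity and submodularity constraints. In particular, the entries of $DQ$ include every difference $Q(\tau+1,a)-Q(\tau,a)$ with $\tau<M$. According to [1, Theorem 3], $Q_k$ converges almost surely to a solution of

$$Q(\tau,a)=c(\tau)+\lambda a-\mathcal J^\star+\sum_{\tau'}\Pr(\tau'\mid\tau,a)\min_uQ(\tau',u),\tag{8}$$

where $\mathcal J^\star$ is the optimal average cost. But (7) does not keep $\mu_k$ nonnegative, so it enforces $DQ=0$ in place of $DQ\ge0$.

**Proposition 1.** *If $c(1)>c(0)$, then with probability one the iterates $Q_k$ of (6)–(7) do not converge to a solution of (8).*

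The hypothesis holds in the numerical example of [1], where $C=\Sigma_w=I$. The proposition concerns only the printed iteration, with no projection in (7).

### B. Problem 2 with Parameter Learning

The parameter learning scheme of [1] transmits until its first success. We set $s_k=0$ during this phase. Afterwards, at time $k$, it applies $f_{s_k}$ with

$$s_k=\frac{1-b}{\hat r(k)\,b},$$

where $\hat r(k)$ is the fraction of earlier attempts that succeeded.

**Theorem 3 (Parameter learning).** *Assume (3) and let $0<b\le1$. Almost surely, $f_{s_k}(\tau)\to f_{s^\star}(\tau)$ uniformly in $\tau$, $J_e(f_{s_k})\to J_e(f_{s^\star})$, and*

$$\frac1T\sum_{k=0}^{T-1}a(k)\to b,\qquad \frac1T\sum_{k=0}^{T-1}c(\tau(k))\to J_e(f_{s^\star}).$$

## V. Numerical Example

Take the scalar system with $A=C=\Sigma_w=1$ and $\Sigma_v=2$. Then $\overline P=1$ and $d_i=1$ for all $i$, so

$$\gamma_\theta=\theta+1+\frac1r,\qquad \lambda_\theta=(\theta+1)\Big(1+\frac{r\theta}{2}\Big).$$

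Let $r=0.7$. Since $\lambda_5=16.5$ and $\lambda_6=21.7$, the price $\lambda=20$ gives the threshold $6$. The budget $b=0.4$ gives $s^\star=15/7$, so the sensor transmits with probability $6/7$ at $\tau=2$ and always above it. The resulting error is $31/7-5.1\times0.4\approx2.389$.

## VI. Conclusion

For a Bernoulli channel with acknowledgments, both threshold theorems follow under (3) from counting how often the holding time reaches each level. The optimality argument uses the dynamics of the process only through $d_i\ge0$. It therefore applies to every nonnegative nondecreasing cost that satisfies (3). Channels with memory and the projected form of structured $Q$-learning would require further arguments.

## Appendix

### A. Proof of Lemma 1

For a given policy, put

$$G_T(i)=\frac1T\sum_{k=0}^{T-1}\Pr(\tau(k)\ge i),\qquad H_T(i)=\frac1T\sum_{k=0}^{T-1}\Pr(\tau(k)\ge i,\ a(k)=1).$$

Then $G_T(0)=1$. Since $c(\tau)=\sum_{i\le\tau}d_i$, we also have $e_T=\sum_id_iG_T(i)$.

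By (1), $\tau(k+1)\ge i+1$ holds exactly when $\tau(k)\ge i$ and no delivery follows. Averaging over $k<T$ and using $\tau(0)=0$ gives the counting identity

$$G_T(i+1)=G_T(i)-rH_T(i)-\frac{\Pr(\tau(T)>i)}{T}.\tag{9}$$

Dropping one of the two conditions in the definition of $H_T$ gives

$$H_T(i)\le b_T\quad(i\le\theta),\qquad H_T(i)\le G_T(i)\quad(i>\theta).\tag{10}$$

Under $f_s$ with $s\in[\theta,\theta+1]$, both bounds are equalities, because this policy never transmits below $\theta$ and always transmits above $\theta$.

We compare $G_T$ with the recursion

$$g(0)=1,\qquad g(i+1)=\begin{cases}g(i)-rb_T,&i\le\theta,\\(1-r)g(i),&i>\theta,\end{cases}$$

whose solution is $g(i)=p_\theta(i)-q_\theta(i)b_T$. Each step has slope in $[0,1]$, and the fraction in (9) lies in $[0,1/T]$. Induction on $i$ therefore yields

$$G_T(i)+q_\theta(i)b_T\ge p_\theta(i)-i/T\qquad\text{for every policy},\tag{11}$$

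$$G_T(i)+q_\theta(i)b_T\le p_\theta(i)\qquad\text{for } f_s.\tag{12}$$

The left sides are nonnegative, and their sum with weights $d_i\ge0$ is $e_T+\lambda_\theta b_T$. Fatou's lemma and (11) give (a). For $f_s$, (12) gives $e_T+\lambda_\theta b_T\le\gamma_\theta$, which together with (a) proves the first limit in (b).

Finally, under $f_s$, (11) and (12) give $G_T(i)=1-irb_T+O(1/T)$ for $i\le\theta+1$. Hence

$$b_T=(\theta+1-s)G_T(\theta)+(s-\theta)G_T(\theta+1)=1-rsb_T+O(1/T),\tag{13}$$

and so $b_T\to1/(1+rs)$. ∎

For Remark 3, use $H_T(i)\le G_T(i)$ at every level in (9). This gives $G_T(i)\ge(1-r)^i-i/T$, so $\liminf_Te_T\ge\sum_id_i(1-r)^i$ by Fatou's lemma.

### B. Proof of Theorem 1

Suppose that $\theta=\theta^\star$ is finite, and write $e^\star=J_e(f_\theta)$ and $b^\star=J_r(f_\theta)$. Lemma 1(b) gives $e^\star+\lambda_jb^\star=\gamma_j$ for $j=\theta$ and, if $\theta\ge1$, for $j=\theta-1$. For these $j$ and any policy, Lemma 1(a) reads

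$$e_T-e^\star\ge\lambda_j(b^\star-b_T)-o(1).$$

When $b_T\le b^\star$, take $j=\theta$ and use $\lambda_\theta\ge\lambda$. When $b_T>b^\star$, we have $b^\star<1$ and hence $\theta\ge1$; take $j=\theta-1$ and use $\lambda_{\theta-1}<\lambda$. In both cases

$$e_T+\lambda b_T\ge e^\star+\lambda b^\star-o(1),$$

so $f_\theta$ is optimal.

Suppose that $\theta^\star=\infty$, so that $\lambda>\lambda_\theta$ for all $\theta$. By Lemma 1(a), every policy costs at least $\gamma_\theta\ge c(\theta)$ for every $\theta$. The policy $f_\infty$ costs $\sup_\theta c(\theta)$ and is therefore optimal. By Lemma 1(b), for $s\in[\theta,\theta+1]$ the cost of $f_s$ is $\gamma_\theta+(\lambda-\lambda_\theta)/(1+rs)$. Thus $f_{\theta+1}$ is strictly better than $f_\theta$.

If $\rho(A)\ge1$, take a complex unit vector $z$ with $z^*A=\zeta z^*$ and $|\zeta|\ge1$. Stabilizability gives $z^*\Sigma_wz>0$, and the recursion for $P_i$ gives $c(i)\ge z^*P_iz\ge i\,z^*\Sigma_wz$. Hence $\lambda_\theta\ge r\,(c(\theta)-c(0))\to\infty$, and $\theta^\star$ is finite. ∎

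### C. Proof of Theorem 2

Let $\theta=\lfloor s^\star\rfloor$. Lemma 1(b) gives $J_r(f_{s^\star})=1/(1+rs^\star)=b$ and $J_e(f_{s^\star})=\gamma_\theta-\lambda_\theta b$. For any policy $f$ with $J_r(f)\le b$, Lemma 1(a) gives

$$J_e(f)\ge\gamma_\theta-\lambda_\theta J_r(f)\ge\gamma_\theta-\lambda_\theta b.\qquad∎$$

### D. Proof of Proposition 1

From any history, each state-action pair is visited within $M+2$ slots with probability at least $r(\varepsilon/2)^{M+2}$. So almost surely every pair is visited infinitely often. Fix such a path and suppose that $Q_k\to Q$. Then $\delta_k$ is bounded. With $S_k=\sum_{n<k}\alpha(n)\to\infty$, equation (7) gives $\mu_k/S_k\to-DQ$.

If $DQ\ne0$, then $Q^\top D^\top DQ>0$, so $(D^\top DQ)(z)\ne0$ for some pair $z$. Along the visits to $z$, the bracket in (6) then tends to $+\infty$ or to $-\infty$. The step sizes at these visits have infinite sum, so $Q_k(z)$ diverges, a contradiction.

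Hence $DQ=0$, and $Q(\tau,a)$ does not depend on $\tau$. If $Q$ solved (8), its equations at $(0,0)$ and $(1,0)$ would give $c(0)=c(1)$. ∎

### E. Proof of Theorem 3

Realize the channel by i.i.d. Bernoulli$(r)$ variables $\xi(k)$, each independent of the history up to and including $a(k)$. A delivery occurs when $a(k)\xi(k)=1$. All limits below hold almost surely.

*1) The policy.* Between attempts, $s_k$ is finite and constant while the holding time grows, so there are infinitely many attempts. Their outcomes are i.i.d., and the strong law gives $\hat r(k)\to r$ and $s_k\to s^\star$. The first two claims follow, because $|f_s(\tau)-f_{s'}(\tau)|\le|s-s'|$ and because $J_e(f_s)$ is continuous in $s$ by Lemma 1(b).

*2) The frequencies.* Let $\theta=\lfloor s^\star\rfloor$, and let $\tilde G_T$, $\tilde H_T$ and $\tilde b_T=\tilde H_T(0)$ be the empirical versions of $G_T$, $H_T$ and $b_T$. For each $i$, the sequences

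$$\mathbf 1\{\tau(k)\ge i\}\,a(k)(\xi(k)-r),\qquad \mathbf 1\{\tau(k)\ge i\}\big(a(k)-f_{s_k}(\tau(k))\big)$$

are bounded martingale differences, so their time averages tend to zero. Since $s_k\to s^\star$, it follows that

$$\tilde G_T(i+1)=\tilde G_T(i)-r\tilde H_T(i)+o(1),$$

$$\tilde H_T(i)=\frac1T\sum_{k<T}\mathbf 1\{\tau(k)\ge i\}f_{s^\star}(\tau(k))+o(1).$$

Thus (9), equality in (10), and the first equality in (13) hold for the empirical quantities up to $o(1)$, with $s=s^\star$. The induction in Appendix A then gives $\tilde b_T\to b$ and $\tilde G_T(i)\to p_\theta(i)-q_\theta(i)b$ for each $i$.

*3) The error.* The realized average error is $\sum_id_i\tilde G_T(i)$, so it remains to control the tail of this sum. Let $\sigma(k)$ be the holding time of a sensor that always transmits over the same channel realization. It is a positive recurrent Markov chain with stationary tail $\Pr(\sigma\ge j)=(1-r)^j$.

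Choose a path-dependent integer $m\ge\sup_ks_k$. The learning scheme transmits whenever $\tau(k)\ge m$, so $\tau(k)\le m+\sigma(k)$ by induction on $k$. For $N\ge m$, the ergodic theorem for $\sigma$ gives

$$\sum_{i>N}d_i\tilde G_T(i)\le\frac1T\sum_{k<T}\sum_{i>N}d_i\mathbf 1\{\sigma(k)\ge i-m\}\longrightarrow\sum_{i>N}d_i(1-r)^{i-m}.$$

This convergence holds simultaneously for the countably many integer pairs $(m,N)$, so a path-dependent $m$ is allowed. By (3), the limit tends to zero as $N\to\infty$. Hence

$$\sum_id_i\tilde G_T(i)\to\gamma_\theta-\lambda_\theta b=J_e(f_{s^\star}).\qquad∎$$
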